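# Hidden information in multimodal ambiguity sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A multimodal ambiguity set consists of all mixtures whose components have prescribed probabilities, means and covariance matrices. Assuming positive definite covariance matrices and unrestricted supports, we ask when one such set is contained in another. Merging modes can only enlarge the set, and Blackwell's comparison of experiments suggests that every inclusion arises in this way. We show that this principle breaks down at a sharp threshold. For $n\ge2$ products and $m>(n+1)(n+2)/2$, almost every set with $m$ modes admits an inclusion that merging cannot explain, while for smaller $m$ almost none does. An inclusion into a set with $K\ge 2$ modes is always explained by merging once the moments of these modes are shrunk towards the overall moments by the factor $1/(K-1)$, and this factor is optimal for every $K$. For one product and equal overall moments, inclusion is equivalent to an inclusion of zonotopes. In general it is coNP-hard to decide. Finally, we give a risk-averse newsvendor instance with a conservative three-mode model that is strictly tighter than every three-mode model obtained by merging.

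**Mathematics Subject Classification** 90C15 · 90C22 · 62B15

## 1 Introduction

A seller of fashion goods may know that demand will follow one of several trends without knowing its distribution under any of them. Hanasusanto, Kuhn, Wallace and Zymler [8] model this situation by a list of modes, each with a probability, a mean vector and a covariance matrix. Orders are then protected against all mixtures consistent with the list. Their experiments compare a bimodal list with its unimodal summary and show that modality information can be valuable.

In this paper we ask when one list is at least as valuable as another, whatever the loss function. This amounts to an inclusion between the two ambiguity sets, and it matters in several situations.

- *Model reduction:* The semidefinite programs in [8] grow with the number of modes. A shorter list is a safe substitute if its ambiguity set contains the original one.
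- *Competing forecasts:* One analyst may segment the market by color and another by style. The second report is redundant if every distribution consistent with the first is consistent with it.
- *Identification:* The modes are latent, so two different lists might describe the same distributions.

One way to obtain an inclusion is to merge modes, or fractions of modes, and to add up their moments. Multimodal ambiguity sets have been generalized by Chen et al. [6] and by Yu and Basciftci [15]. The latter prove that their multimodal sets are nested in single-modal counterparts. We know of no earlier study of the converse question, that is, whether every inclusion comes from merging.

The closest result is the theorem of Blackwell [2]: one experiment is more valuable than another in all decision problems precisely when the second is a garbling of the first. For finite experiments this is matrix majorization [7]. Inclusion of the associated zonotopes is a strictly weaker relation; see Koshevoy [10], Bertschinger and Rauh [1] and Chen [5]. Our relation turns out to differ from both. A second list may be justified by relabelling the demand realizations themselves, using a rule that depends on the unknown distribution. The relation is a real counterpart of the joint measurement closure of a quantum observable, introduced by Carmeli et al. [4]. We are not aware of analogues of our theorems in that setting.

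We say that a list carries *hidden information* if it admits an inclusion that merging does not explain. For positive definite covariance matrices and unrestricted supports, our contributions are the following.

- For $n\ge2$ products, we prove that almost every list with more than $(n+1)(n+2)/2$ modes carries hidden information, and that almost no other list does. Lists with at most $n/2+1$ modes never do.
- We determine the largest possible amount of hidden information. Any implied list with $K\ge2$ modes can be obtained by merging after its modes are shrunk by the factor $1/(K-1)$. No larger factor works in general.
- For a single product and equal overall moments, we show that inclusion coincides with the zonotope order. For an arbitrary number of products it is coNP-hard to decide.
- We exhibit a newsvendor instance in which hidden information strictly improves model reduction.

Section 2 develops the comparison and proves the main theorems. Section 3 treats linearly dependent modes and comments on supports. Section 4 contains the hardness proof, and Sect. 5 presents the newsvendor instance. A lemma on orthonormal bases is proved in the appendix.

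**Notation** We set $N=n+1$ and $D=N(N+1)/2$. The $D$-dimensional space $\mathbb S^N$ of symmetric matrices carries the trace inner product and the Frobenius norm. We write $e_i$ for the standard basis vectors, $\zeta=(\xi^\top,1)^\top$ for a lifted demand vector $\xi\in\mathbb R^n$, and $x^+=\max(x,0)$. The symbol $[j=k]$ equals one if $j=k$ and zero otherwise.

## 2 Comparing multimodal ambiguity sets

### 2.1 Mergers and implied descriptions

A mode with weight $p>0$, mean $\mu$ and covariance matrix $\Sigma\succ0$ is encoded by

$$A=p\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}\succ0 .$$

Every positive definite matrix encodes exactly one mode. A *description* is a tuple $\mathcal A=(A_1,\dots,A_m)$ of such matrices, and its *total* is $\sum_jA_j$. Its ambiguity set is

$$\mathcal P(\mathcal A)=\Big\{\sum_{j=1}^m\nu_j:\ \nu_j\text{ is a nonnegative Borel measure on }\mathbb R^n,\ \int\zeta\zeta^\top d\nu_j=A_j\Big\}.$$

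If the weights sum to one, this is the set in [8, Eq. (7)] with all supports equal to $\mathbb R^n$. Our statements are invariant under a common rescaling of all modes, so we do not insist on this normalization.

Let $\mathcal B=(B_1,\dots,B_K)$ be another description. We say that $\mathcal A$ *implies* $\mathcal B$ if $\mathcal P(\mathcal A)\subseteq\mathcal P(\mathcal B)$. In this case the totals agree. We call $\mathcal B$ a *merger* of $\mathcal A$ if

$$B_k=\sum_jT_{kj}A_j\quad\forall k,\qquad\text{where } T_{kj}\ge0\ \text{ and }\ \sum_kT_{kj}=1 .$$

Every merger is implied, as one sees by replacing the measures $\nu_j$ with $\sum_jT_{kj}\nu_j$. Thus $\mathcal A$ carries hidden information if it implies a description that is not one of its mergers.

Mergers make sense for arbitrary tuples of matrices, and for fixed $K$ they form a polytope. Computing its support function gives Blackwell's criterion: $\mathcal B$ is a merger of $\mathcal A$ if and only if

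$$\sum_k\langle M_k,B_k\rangle\le\sum_j\max_k\langle M_k,A_j\rangle\qquad\forall M_1,\dots,M_K\in\mathbb S^N. \tag{1}$$

To obtain a similar criterion for implication, call a finite family of vectors $z\in\mathbb R^N$ a *frame* of $A$ if $\sum_zzz^\top=A$. A *refinement* $\mathcal Z$ of $\mathcal A$ consists of one frame of each mode. It is *short* if each frame has exactly $D+1$ vectors, where zero vectors are allowed.

**Lemma 2.1** *The following statements are equivalent.*

*(i) $\mathcal A$ implies $\mathcal B$.*

*(ii) $\mathcal B$ is a merger of $(zz^\top)_{z\in\mathcal Z}$ for every refinement $\mathcal Z$ of $\mathcal A$.*

*(iii) For every short refinement $\mathcal Z$ of $\mathcal A$ and all $M_1,\dots,M_K\in\mathbb S^N$,*

$$\sum_k\langle M_k,B_k\rangle\le\sum_{z\in\mathcal Z}\max_kz^\top M_kz. \tag{2}$$

*Proof* Write $F(\xi)=\max_k\zeta^\top M_k\zeta$. Assume (i), take any refinement and discard its zero vectors. If all last coordinates are nonzero, write $z=z_N(\xi_z^\top,1)^\top$. The measure $\mathbb P$ with mass $z_N^2$ at each $\xi_z$ belongs to $\mathcal P(\mathcal A)$. It is therefore a sum of measures with moment matrices $B_k$, which gives $\sum_k\langle M_k,B_k\rangle\le\int F\,d\mathbb P$. This is (2).

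In general, replace the vectors $z$ of mode $j$ by $A_j^{1/2}OA_j^{-1/2}z$, where $O$ is orthogonal. This yields another refinement, and for suitable $O$ arbitrarily close to the identity all last coordinates are nonzero. Passing to the limit proves (2) for every refinement, and (ii) follows from (1). Clearly (ii) implies (iii).

Assume (iii) and let $\mathbb P=\sum_j\nu_j\in\mathcal P(\mathcal A)$. Consider all tuples $(\int t_k\zeta\zeta^\top d\mathbb P)_{k\le K}$, where the measurable functions $t_k\ge0$ sum to one. By weak* compactness in $L^\infty(\mathbb P)$, they form a compact convex set. Its support function is $\int F\,d\mathbb P$.

Richter's theorem [12] states that the integrals of $l$ integrable functions can be matched by a nonnegative measure with at most $l$ atoms. For fixed $M_1,\dots,M_K$, apply it to each $\nu_j$, with the function $F$ and the $D$ distinct entries of $\zeta\zeta^\top$. Then $\int F\,d\mathbb P$ equals the right-hand side of (2) for a short refinement. Hence $\mathcal B$ lies in the above convex set, and $\mathbb P=\sum_kt_k\mathbb P\in\mathcal P(\mathcal B)$. □

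Implication has the expected meaning for a decision maker.

**Proposition 2.1** *Let $\mathcal A$ and $\mathcal B$ have the same total. Then $\mathcal A$ implies $\mathcal B$ if and only if*

$$\sup_{\mathbb P\in\mathcal P(\mathcal A)}\int f\,d\mathbb P\le\sup_{\mathbb P\in\mathcal P(\mathcal B)}\int f\,d\mathbb P$$

*for every convex piecewise linear loss $f$.*

*Proof* Necessity is clear. If $\mathcal A$ does not imply $\mathcal B$, the previous proof provides matrices $M_k$, a measure $\mathbb P\in\mathcal P(\mathcal A)$ with finitely many atoms $\xi_i$, and $\theta>0$ such that $\sum_k\langle M_k,B_k\rangle>\int(F+\theta)\,d\mathbb P$. As $F$ is continuous and grows at most quadratically, there is $\lambda$ with $F(\xi)\le F(\xi_i)+\theta+\lambda\|\xi-\xi_i\|^2$ for all $\xi$ and $i$. The function

$$f(\xi)=\max_i\big\{\lambda\|\xi\|^2-\lambda\|\xi-\xi_i\|^2-F(\xi_i)-\theta\big\}$$

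is a maximum of affine functions and satisfies $f\le\lambda\|\xi\|^2-F$. Let $\tau$ be the common integral of $\|\xi\|^2$. On $\mathcal P(\mathcal B)$ the integral of $f$ is at most $\lambda\tau-\sum_k\langle M_k,B_k\rangle$. This is smaller than $\lambda\tau-\int(F+\theta)\,d\mathbb P\le\int f\,d\mathbb P$. □

The *zonotope* of $\mathcal A$ is $\operatorname{zon}\mathcal A=\{\sum_jt_jA_j:t\in[0,1]^m\}$. Its support function is $W\mapsto\sum_j\langle W,A_j\rangle^+$.

**Proposition 2.2** *If $\mathcal A$ implies $\mathcal B$, then $\operatorname{zon}\mathcal B\subseteq\operatorname{zon}\mathcal A$.*

*Proof* Fix $W\in\mathbb S^N$. By the rank-one decomposition of Sturm and Zhang [14], each $A_j$ has a frame of $N$ vectors that all satisfy $z^\top Wz=\langle W,A_j\rangle/N$. Use these frames in (2), with $M_k=W$ if $\langle W,B_k\rangle>0$ and $M_k=0$ otherwise. We obtain $\sum_k\langle W,B_k\rangle^+\le\sum_j\langle W,A_j\rangle^+$. □

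Two standard properties of zonotopes now apply; for the first, compare [1, Lemma 8].

**Corollary 2.1** *(a) An ambiguity set determines its description, up to reordering and combining proportional modes. (b) A description with linearly independent modes carries no hidden information.*

*Proof* (a) The ambiguity set determines the function $\sum_j\langle W,A_j\rangle^+$. Once proportional modes are combined, its kinks are the distinct hyperplanes $A_j^\perp$, across which its gradient jumps by $A_j$.

(b) If $\mathcal B$ is implied, then $B_k=\sum_jT_{kj}A_j$ with $T_{kj}\ge0$. Equality of the totals and linear independence force $\sum_kT_{kj}=1$. □

### 2.2 A single product

Merging is sufficient for implication, and zonotope inclusion is necessary. For one product the necessary condition is exact.

**Theorem 2.1** *Let $n=1$, and let $\mathcal A$ and $\mathcal B$ have the same total. Then $\mathcal A$ implies $\mathcal B$ if and only if $\operatorname{zon}\mathcal B\subseteq\operatorname{zon}\mathcal A$.*

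The proof uses the familiar fact that a convex polygon can be subdivided without new vertices only by cutting along diagonals; see [9] for generalizations.

*Proof* Assume the inclusion and let $\mathcal Z$ be a refinement of $\mathcal A$. Then $\operatorname{zon}\mathcal B\subseteq\operatorname{zon}(zz^\top)_{z\in\mathcal Z}$. In the plane of trace-one matrices in $\mathbb S^2$, the points $zz^\top/\|z\|^2$ with $z\ne0$ lie on a circle. They are therefore the vertices of a convex polygon $\Pi$, possibly a segment. The zonotope inclusion shows that $\Pi$ contains all $B_k/\operatorname{tr}B_k$.

Let $\varphi=\max_k\langle M_k,\cdot\rangle$, and let $\hat\varphi\ge\varphi$ be the largest convex function on $\Pi$ that agrees with $\varphi$ at the vertices. Its domains of linearity are separated by noncrossing diagonals. Across each diagonal it changes by an affine function that vanishes on the diagonal and is nonnegative beyond it. Hence

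$$\hat\varphi=\langle W_0,\cdot\rangle+\sum_{i\ge1}\langle W_i,\cdot\rangle^+\quad\text{on }\Pi$$

for finitely many matrices $W_i$. Extend $\hat\varphi$ by this positively homogeneous formula. Equality of the totals and the zonotope inclusion give

$$\sum_k\langle M_k,B_k\rangle\le\sum_k\hat\varphi(B_k)\le\sum_z\hat\varphi(zz^\top)=\sum_z\varphi(zz^\top),$$

which is (2). The converse is Proposition 2.2. □

*Example 2.1* Let $R_1,R_2,R_3\succ0$ be linearly independent, let $S$ be their sum, and set

$$\mathcal A=(R_1,R_2,R_3,S),\qquad\mathcal B=(S-R_1,\ S-R_2,\ S-R_3).$$

This is the pattern of Hlawka's inequality, which separates the zonotope order from Blackwell's order in [1, Example 18]. Every partial sum of $\mathcal B$ is a partial sum of $\mathcal A$, so the zonotopes are nested. However, matrices with $\langle M_k,R_j\rangle=\frac13-[j=k]$ turn (1) into $2\le1$. For $n=1$, Theorem 2.1 thus shows that $\mathcal B$ is implied although it is not a merger. Table 1 gives an instance.

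**Table 1** Every distribution consistent with $\mathcal A$ is consistent with $\mathcal B$. Demand is measured from a baseline level.

| | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|---|
| Probability | 1/4 | 1/8 | 1/8 | 1/2 | 1/4 | 3/8 | 3/8 |
| Mean | 0 | 1 | −1 | 0 | 0 | −1/3 | 1/3 |
| Variance | 1 | 4 | 4 | 3 | 5 | 20/9 | 20/9 |

*Remark 2.1* Theorem 2.1 fails for every $n\ge2$. Choose the $R_j$ in Example 2.1 with linearly independent last columns. Each mode $A$ has a frame consisting of $Ae_N/\sqrt{A_{NN}}$ and vectors orthogonal to $e_N$. If $\mathcal B$ were a merger of this refinement, the vectors $B_ke_N$ would form a merger of the vectors $A_je_N$. The test of Example 2.1, applied to the last columns, rules this out.

### 2.3 The amount of hidden information

Let $\mathcal B$ have total $\Omega$ and mode probabilities $\pi_1,\dots,\pi_K$. For $\eta\in[0,1]$, its *dilution* $\mathcal B^\eta$ has the modes $\eta B_k+(1-\eta)\pi_k\Omega$. Dilution preserves the probabilities and moves the conditional first and second moments towards the overall ones.

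**Theorem 2.2** *If $\mathcal A$ implies a description $\mathcal B$ with $K\ge2$ modes, then $\mathcal B^\eta$ is a merger of $\mathcal A$ for all $\eta\le1/(K-1)$. In particular, every implied bimodal description is a merger. For every $K\ge3$ there is such a pair, with $n=K-1$, for which $\mathcal B^\eta$ is not a merger for any $\eta>1/(K-1)$.*

The extremal pairs, and the hidden information in later sections, come from one construction. Let $\mathcal E=(E_1,\dots,E_s)$ be a description. Each short refinement $\mathcal Z$ of $\mathcal E$ defines a linear map

$$\Lambda_{\mathcal Z}:\mathbb S^N\to\mathbb R^{\mathcal Z},\qquad W\mapsto(z^\top Wz)_{z\in\mathcal Z}.$$

We call a subspace *silent* if it lies in the kernel of some $\Lambda_{\mathcal Z}$. A silent subspace is orthogonal to all $E_i$. Let $\kappa_r(\mathcal E)$ be the minimum over $\mathcal Z$ of the $(r+1)$-th smallest singular value of $\Lambda_{\mathcal Z}$. The short refinements form a compact set, so $\kappa_r(\mathcal E)>0$ exactly when no subspace of dimension $r+1$ is silent.

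Next, take $R_1,\dots,R_K\succ0$ with average $\bar R$ such that

$$\bar R=\sum_i\alpha_iE_i\ \text{ for some }\alpha_i\in\mathbb R,\qquad\dim\operatorname{span}(\mathcal E,R_1,\dots,R_K)=\dim\operatorname{span}\mathcal E+K-1. \tag{3}$$

Put $\alpha=\max_i|\alpha_i|$ and $\rho=\max_k\|R_k-\bar R\|$. For an integer $1\le r\le K-2$ and $\delta>0$, define

$$\mathcal A=(E_1,\dots,E_s,\delta R_1,\dots,\delta R_K),\qquad B_k=\frac1K\Omega-\frac\delta r(R_k-\bar R), \tag{4}$$

where $\Omega$ is the total of $\mathcal A$. We always take $\delta$ small enough that all $B_k\succ0$.

**Lemma 2.2** *In the setting (3)–(4), $\mathcal B^\eta$ is not a merger of $\mathcal A$ for any $\eta>r/(K-1)$. Nevertheless, $\mathcal A$ implies $\mathcal B$ whenever $\kappa=\kappa_r(\mathcal E)>0$ and*

$$\delta\le\frac1{2K^2(\alpha+\rho/\kappa)}. \tag{5}$$

*Proof* By (3), the only linear relation among the $R_j$ modulo $\operatorname{span}\mathcal E$ is that they sum to zero. Hence there are matrices $M_k$ orthogonal to $\operatorname{span}\mathcal E$ with $\langle M_k,R_j\rangle=\frac1K-[j=k]$. They are orthogonal to $\bar R$ and $\Omega$. For $\mathcal B^\eta$, inequality (1) becomes $\eta\delta(K-1)/r\le\delta$. This proves the first claim.

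For the second claim we verify (2). Subtracting the same matrix from all $M_k$ changes both sides equally, so we may assume $\sum_kM_k=0$. Let $\mathcal Z$ be the part of the given short refinement that belongs to $\mathcal E$, and set

$$\Phi=\sum_{z\in\mathcal Z}\max_kz^\top M_kz,\qquad G_{kj}=\langle M_k,R_j\rangle,\qquad\psi(G)=-\frac1r\operatorname{tr}G-\sum_j\max_kG_{kj}.$$

The left-hand side of (2) equals $-(\delta/r)\operatorname{tr}G$. The frame of $\delta R_j$ contributes at least $\delta\max_kG_{kj}$ to the right-hand side. It therefore suffices to show $\delta\psi(G)\le\Phi$.

We first prove that $\psi(G')\le0$ for every $K\times K$ matrix $G'$ with rank at most $r$ and zero row sums. Let $c_j=\max_kG'_{kj}$ and $c=\sum_jc_j$. The matrix with entries $c_j-G'_{kj}$ is nonnegative, has row sums $c$, and has rank at most $r+1$. It thus has at most $r+1$ nonzero eigenvalues, each of modulus at most $c$. Taking the trace gives $c-\operatorname{tr}G'\le(r+1)c$, that is, $\psi(G')\le0$.

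We now show that $G$ is close to such a matrix. If $K$ numbers sum to zero, each has absolute value at most $K$ times their maximum. Hence $\|\Lambda_{\mathcal Z}M_k\|_1\le K\Phi$. Let $M'_k$ be the projection of $M_k$ onto the span of the right singular vectors for the $r$ smallest singular values of $\Lambda_{\mathcal Z}$. Then

$$\|M_k-M_k'\|\le K\Phi/\kappa,\qquad|\langle M_k,\bar R\rangle|\le\alpha\sum_i|\langle M_k,E_i\rangle|\le\alpha K\Phi .$$

The matrix $G'_{kj}=\langle M'_k,R_j-\bar R\rangle$ has rank at most $r$ and zero row sums, and

$$|G_{kj}-G'_{kj}|=\big|\langle M_k-M'_k,R_j-\bar R\rangle+\langle M_k,\bar R\rangle\big|\le K\Phi(\alpha+\rho/\kappa).$$

The function $\psi$ is $2K$-Lipschitz in the entrywise maximum norm. Therefore $\psi(G)\le2K^2(\alpha+\rho/\kappa)\Phi$, and (5) completes the proof. □

*Proof of Theorem 2.2* By Proposition 2.2, $B_k=\sum_jT_{kj}A_j$ with $T_{kj}\in[0,1]$. Define

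$$\tilde T_{kj}=\eta T_{kj}+\pi_k\Big(1-\eta\sum_lT_{lj}\Big)=\eta(1-\pi_k)T_{kj}+\pi_k\Big(1-\eta\sum_{l\ne k}T_{lj}\Big).$$

The first expression shows that $\sum_k\tilde T_{kj}=1$ and $\sum_j\tilde T_{kj}A_j=\eta B_k+(1-\eta)\pi_k\Omega$. The second is nonnegative for $\eta\le1/(K-1)$. This proves the first assertion.

For sharpness let $N=K\ge3$. The matrices

$$I\quad\text{and}\quad I+\tfrac12(e_ie_l^\top+e_le_i^\top),\quad i<l, \tag{6}$$

span the matrices with constant diagonal. The orthogonal complement of this span is the space $\mathcal D$ of traceless diagonal matrices.

For $i<l$, let $V_{il}$ be the $N\times2$ matrix whose $i$-th row is $(1,0)$, whose $l$-th row is $(0,1)$, and whose other rows equal $v^\top=(3/5,4/5)$. Let $\mathcal E_\theta$ consist of the matrices (6) and all $V_{il}V_{il}^\top+\theta I$, where $\theta>0$. All these modes have constant diagonal. We claim that no two-dimensional subspace is silent for $\mathcal E_\theta$ if $\theta$ is small.

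Otherwise, let $\theta\to0$ and pass to a convergent subsequence. We obtain orthonormal matrices $W=\operatorname{diag}(w)$ and $W'=\operatorname{diag}(w')$ in $\mathcal D$ whose quadratic forms vanish on a common frame of each $V_{il}V_{il}^\top$. This frame spans the range of $V_{il}$. The binary quadratic forms $V_{il}^\top WV_{il}$ and $V_{il}^\top W'V_{il}$ thus vanish on the same two independent vectors, which makes them linearly dependent. Since the entries of $w$ sum to zero,

$$V_{il}^\top WV_{il}=w_i(e_1e_1^\top-vv^\top)+w_l(e_2e_2^\top-vv^\top),$$

and likewise for $W'$. The two matrices in parentheses are linearly independent. Hence $w_iw'_l=w_lw'_i$ for all $i<l$, contradicting orthonormality.

Thus $\kappa_1(\mathcal E_\theta)>0$ for small $\theta$. The matrices $R_k=I+e_ke_k^\top$ satisfy (3), and Lemma 2.2 with $r=1$ yields the required pair. □

### 2.4 The critical number of modes

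The examples so far were specially designed. We now show that hidden information is typical as soon as the modes are forced to be linearly dependent. "Almost every" refers to Lebesgue measure on tuples of positive definite matrices or, equivalently, on the weights, means and covariance matrices.

**Theorem 2.3** *Let $n\ge2$. If $m\le(n+1)(n+2)/2$, then almost no description with $m$ modes carries hidden information. If $m>(n+1)(n+2)/2$, then almost every such description does.*

The proof needs the following inheritance property.

**Lemma 2.3** *If positive multiples of some of the modes of $\mathcal A$ form a description with hidden information, then $\mathcal A$ carries hidden information.*

*Proof* Call the smaller description $\mathcal A'$, and rescale it so that all multipliers are less than one. Splitting a mode into proportional parts changes neither the ambiguity set nor the mergers. We may therefore assume $\mathcal A=(\mathcal A',\mathcal C)$.

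Let $\mathcal B'$ be implied by $\mathcal A'$ without being a merger. Then $\mathcal A$ implies $(\mathcal B',\mathcal C)$. By (1), some sublinear function $\varphi$ has a larger sum over $\mathcal B'$ than over $\mathcal A'$. This remains true after appending $\mathcal C$ to both. Merging cannot increase the sum of a sublinear function, so $(\mathcal B',\mathcal C)$ is not a merger of $\mathcal A$. □

*Proof of Theorem 2.3* For $m\le D$, almost every description has linearly independent modes, and Corollary 2.1 applies.

Let $m>D$. In almost every description any $D$ modes are linearly independent. In almost every description, moreover, no $s\le D-N$ modes have a rank-one matrix in their span. Indeed, otherwise one of these $s$ modes equals $\pm zz^\top$ plus a linear combination of the others. Such $s$-tuples form a semialgebraic set of dimension at most $(s-1)D+N+s-1<sD$.

Take a description with both properties and select $D+1$ of its modes. They satisfy a linear relation with no zero coefficient. Both signs occur because the modes are positive definite. We can thus write

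$$R_1+\dots+R_K=E_1+\dots+E_s,\qquad K+s=D+1,\qquad K\ge s\ge1,$$

where the summands are positive multiples of distinct modes. Condition (3) holds. Since $N\ge3$, we have $K\ge4$ and $s\le\lfloor(D+1)/2\rfloor\le D-N$.

The orthogonal complement of $\operatorname{span}\mathcal E$ has dimension $D-s=K-1$. A silent subspace of dimension $K-1$ would equal this complement. The matrices $zz^\top$ of the corresponding refinement would then lie in $\operatorname{span}\mathcal E$, which is impossible. Hence $\kappa_{K-2}(\mathcal E)>0$. Lemma 2.2 with $r=K-2$ and $\eta=1$ provides hidden information, and Lemma 2.3 transfers it to the whole description. □

## 3 Extensions

### 3.1 Linearly dependent modes

Modes generated by a few underlying factors can be linearly dependent even when $m\le D$. Theorem 2.3 says nothing about such descriptions. The next result shows that dependence is harmless for very few modes, but can create hidden information well below the generic threshold.

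**Theorem 3.1** *(a) No description with $m\le n/2+1$ modes carries hidden information. (b) For all large $n$, some description with $(\sqrt2+o(1))\,n^{3/2}$ modes carries hidden information.*

*Proof* (a) By Corollary 2.1 we may assume that $\mathcal L_0=\operatorname{span}\mathcal A$ has dimension at most $m-1$. We successively choose frames $z_{j1},\dots,z_{jN}$ of the modes $A_j$ and set $\mathcal L_j=\mathcal L_{j-1}+\operatorname{span}\{z_{ji}z_{ji}^\top:i\le N\}$. Since $A_j\in\mathcal L_0$, each step raises the dimension by at most $N-1$. Therefore

$$\dim\mathcal L_{j-1}^\perp\ge D-(m-1)N\ge N .$$

The space $A_j^{1/2}\mathcal L_{j-1}^\perp A_j^{1/2}$ consists of traceless matrices. Let $u_1,\dots,u_N$ be the basis that Lemma 6.1 provides for this space, and put $z_{ji}=A_j^{1/2}u_i$. Then $\sum_it_iz_{ji}z_{ji}^\top$ belongs to $\mathcal L_{j-1}$ only if $t$ is orthogonal to all zero-sum vectors, that is, only if $t$ is constant.

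Suppose that $\mathcal A$ implies $\mathcal B$. By Lemma 2.1,

$$B_k=\sum_{j,i}t_{kji}z_{ji}z_{ji}^\top,\qquad t_{kji}\ge0,\qquad\sum_kt_{kji}=1 .$$

By Proposition 2.2, $B_k\in\mathcal L_0$. The terms with $j=m$ therefore sum to an element of $\mathcal L_{m-1}$, so $t_{kmi}$ does not depend on $i$. Their sum is thus a multiple of $A_m$. Subtract it and repeat the argument for $j=m-1,\dots,1$. This shows that $\mathcal B$ is a merger of $\mathcal A$.

(b) Let $s=\lfloor\sqrt{DN}\rfloor+1$, so that $2s\le D$ for large $n$. If $\mathcal E=(E_1,\dots,E_s)$ has a silent subspace of dimension $s$, then all $E_i$ lie in the span of $D-s$ matrices of the form $zz^\top$. By the usual parameter count for tensor rank, such tuples form a semialgebraic set of dimension at most $(D-s)(N+s)<sD$. Hence $\kappa_{s-1}(\mathcal E)>0$ for some description $\mathcal E$.

Put $K=s+1$. Choose small matrices $Y_1,\dots,Y_K$ with zero sum such that the first $s$ are linearly independent modulo $\operatorname{span}\mathcal E$. The matrices $R_k=E_1+Y_k$ satisfy (3). Lemma 2.2 with $r=s-1$ gives a description with hidden information and $2s+1$ modes. □

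We have not determined where the least possible number of modes lies between these two bounds.

### 3.2 Support information

The model in [8] also allows each mode to be confined to an ellipsoid. All implications constructed in this paper remain valid in that model, provided that every ellipsoid of $\mathcal B$ contains all ellipsoids of $\mathcal A$. Indeed, the components in any decomposition of a measure are supported within the support of that measure. Our proofs of necessary conditions use unrestricted frames, and we make no claim about those conditions under bounded supports.

## 4 Complexity analysis

Mergers can be recognized by linear programming. Implication is therefore decidable in polynomial time if $K=2$, if $m\le n/2+1$, or if the modes of $\mathcal A$ are linearly independent. The same holds for $n=1$, where one compares two zonotopes in three-dimensional space. The general problem is harder.

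**Theorem 4.1** *Given rational descriptions $\mathcal A$ and $\mathcal B$, it is coNP-hard to decide whether $\mathcal P(\mathcal A)\subseteq\mathcal P(\mathcal B)$.*

We use the following problem, which is NP-complete under many-one reductions. This follows from Pitowsky [11]; see Caprara et al. [3, Sect. 2.5.3].

**Cut Polytope Membership**
*Instance.* A rational matrix $C\in\mathbb S^N$ with unit diagonal, where $N\ge3$.
*Question.* Does $C$ belong to $\mathrm{CUT}=\operatorname{conv}\{yy^\top:y\in\{-1,1\}^N\}$?

*Proof of Theorem 4.1* We construct descriptions such that $\mathcal A$ implies $\mathcal B$ exactly when $C\notin\mathrm{CUT}$. If $C$ is not positive semidefinite, we output two identical descriptions.

Assume now that $C\succeq0$. The polytope CUT is described by inequalities with integer coefficients of polynomial encoding length. We can therefore compute a rational $\gamma\in(0,1)$ of polynomial encoding length such that $C$ either lies in CUT or has distance at least $(N+1)\gamma$ from it. Replace $C$ by $(1-\gamma)C+\gamma I$. The new matrix is positive definite. It lies in CUT in the first case and has distance at least $\gamma$ from CUT in the second.

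Let $\mathcal E$ consist of $C$ and the matrices (6). The latter all belong to CUT. Put $K=N$, $r=N-2$ and $R_k=I+e_ke_k^\top$. Condition (3) holds with $\alpha\le2$ and $\rho\le1$. Define $\mathcal A$ and $\mathcal B$ by (4), with a number $\delta<1/N$ to be fixed below. Since $\Omega\succeq I$, all $B_k$ are positive definite.

Suppose that $C\in\mathrm{CUT}$. Every mode of $\mathcal E$ then has a frame consisting of multiples of sign vectors. A frame of $R_k$ is obtained from such a frame of $I$ by multiplying the $k$-th coordinates by $\sqrt2$. For $M_k=I/N-e_ke_k^\top$, the right-hand side of (2) equals $\delta$, whereas the left-hand side equals $\delta(N-1)/(N-2)$. Thus $\mathcal A$ does not imply $\mathcal B$.

Suppose that $C\notin\mathrm{CUT}$. We bound $\kappa=\kappa_{N-2}(\mathcal E)$ from below, writing $O^*$ for upper bounds up to fixed polynomial factors in $N$. There are a short refinement $\mathcal Z$ and a subspace $\mathcal Q$ of dimension $N-1$ with $\|\Lambda_{\mathcal Z}W\|_2\le\kappa\|W\|$ on $\mathcal Q$. For a unit-norm $W\in\mathcal Q$, the inner products with the matrices (6) are $O^*(\kappa)$. Hence $W$ lies within distance $O^*(\kappa)$ of $\mathcal D$.

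The spaces $\mathcal Q$ and $\mathcal D$ have equal dimension, so every unit-norm element of $\mathcal D$ also lies within $O^*(\kappa)$ of $\mathcal Q$. Moreover $\sum_{z\in\mathcal Z}\|z\|^2=O^*(1)$. Applying these facts to the matrices $e_ie_i^\top-e_1e_1^\top$ gives

$$\sum_z\sum_i|z_i^2-z_1^2|=O^*(\kappa),$$

where $z$ ranges over the frame of $C$.

Round each such $z$ to $z'=|z_1|\operatorname{sign}(z)$, with $\operatorname{sign}(0)=1$. Then $\|z-z'\|^2\le\sum_i|z_i^2-z_1^2|$. Since $\sum_zz_1^2=C_{11}=1$, the matrix $\sum_zz'z'^\top$ belongs to CUT. The Cauchy–Schwarz inequality now yields

$$\gamma\le\Big\|C-\sum_zz'z'^\top\Big\|\le\sum_z\|z-z'\|\,(\|z\|+\|z'\|)=O^*(\sqrt\kappa).$$

Consequently (5) holds for $\delta=\gamma^2N^{-d}$, where $d\ge2$ is a sufficiently large absolute constant. By Lemma 2.2, $\mathcal A$ implies $\mathcal B$. The construction takes polynomial time, including the final normalization of the weights. □

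## 5 A newsvendor instance

We finally show that hidden information can improve model reduction in the setting of [8]. Consider one product with retail price $2$, wholesale price $9/5$, salvage price $1$ and stock-out cost $1$. Measure the demand $\xi$ and the order $x$ from a positive baseline level. Up to a constant, the loss is

$$L(x,\xi)=|\xi-x|-x/5 .$$

Let $\operatorname{val}(\mathcal C)$ be the minimal worst-case conditional value-at-risk at level $\epsilon=5/8$ under the description $\mathcal C$. If $\mathcal A$ implies $\mathcal C$, then $\operatorname{val}(\mathcal C)$ is an upper bound on $\operatorname{val}(\mathcal A)$.

**Proposition 5.1** *There is a seven-mode description $\mathcal A$ that implies a three-mode description $\mathcal B$ such that $\operatorname{val}(\mathcal B)<\operatorname{val}(\mathcal C)$ for every merger $\mathcal C$ of $\mathcal A$ with at most three modes.*

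*Proof* By the duality in [8, Sect. 2.3], a description with at most three modes satisfies

$$\operatorname{val}(\mathcal C)=\inf_{M\in\mathcal M}\sum_{k=1}^3\langle M_k,C_k\rangle ,$$

where missing modes are set to zero. The closed convex set $\mathcal M$ consists of all triples for which there are an order $x$ and a scalar $\beta$ with

$$\zeta^\top M_k\zeta=\beta+\frac{q_k(\xi)}\epsilon,\qquad q_k(\xi)\ge\max\Big\{0,\ \xi-\frac{6x}5-\beta,\ -\xi+\frac{4x}5-\beta\Big\}\quad\forall\xi,k .$$

We use the same formula for unnormalized triples of positive semidefinite matrices. On these, val is finite, concave and positively homogeneous.

Let $\mathcal H=(H_1,H_2,H_3)$ have probabilities $(\frac12,\frac14,\frac14)$, means $(-1,1,0)$ and variances $(\frac14,\frac14,9)$. Its modes are realized by equal masses on $\{-\frac32,-\frac12\}$, $\{\frac12,\frac32\}$ and $\{-3,3\}$. Bound $q_k$ from below by the first affine piece at $\pm\frac12$, by the second at $\frac32$ and $3$, and by the third at $-\frac32$ and $-3$. The terms in $x$ and $\beta$ cancel, and the objective at $\mathcal H$ is seen to be at least $v=21/10$.

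Equality requires each $q_k$ to be tangent to the chosen pieces at its two atoms. This forces

$$x=0,\quad\beta=1,\quad q_1=\tfrac12(\xi+\tfrac12)^2,\quad q_2=\tfrac12(\xi-\tfrac12)^2,\quad q_3=\tfrac16\xi^2+\tfrac12 ,$$

which is feasible. The minimizer $M^*$ is thus unique. Hence val is differentiable at $\mathcal H$ with gradient $M^*$ [13, Corollary 23.5.3 and Theorem 25.1].

The matrices $M^*_k$ form a basis of $\mathbb S^2$, and $S=\operatorname{diag}(9/8,1)$ satisfies $\langle M_k^*,S\rangle=v$ for all $k$. Define $Y_j$ by $\langle M^*_k,Y_j\rangle=[j=k]-\frac13$. Fix $\tau>0$ so small that all $R_j=S/3+\tau Y_j$ are positive definite. These matrices sum to $S$. For $t>0$ put

$$\mathcal A=(H_1,H_2,H_3,tR_1,tR_2,tR_3,tS),\qquad B_k=H_k+t(S-R_k).$$

Example 2.1, followed by a merger, shows that $\mathcal A$ implies $\mathcal B$. Feasibility of $M^*$ gives

$$\operatorname{val}(\mathcal B)\le v+t(2v-2\tau).$$

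By concavity, the best merger into at most three modes can be taken to be one of the finitely many partitions of the seven modes. If a partition separates $H_1,H_2,H_3$, differentiability shows that its value is at least

$$v+t\Big(\sum_j\min_k\langle M^*_k,R_j\rangle+v\Big)+o(t)=v+t(2v-\tau)+o(t).$$

If it joins $H_k$ and $H_l$, its value at $t=0$ is at least the infimum of the objective at $\mathcal H$ over $\{M\in\mathcal M:M_k=M_l\}$. This infimum exceeds $v$, because the set is closed and excludes $M^*$, while uniqueness of $M^*$ makes the sublevel sets compact. By superadditivity of val, the four light modes lower this value by at most $O(t)$.

For small $t$, every partition is therefore strictly worse than $\mathcal B$. Normalizing the common total weight does not affect the comparison. □

## 6 Appendix: Orthonormal bases in general position

**Lemma 6.1** *Let $\mathcal Q\subseteq\mathbb S^N$ be a space of traceless matrices with $\dim\mathcal Q\ge N-1$. Then there is an orthonormal basis $u_1,\dots,u_N$ such that $W\mapsto(u_i^\top Wu_i)_{i\le N}$ maps $\mathcal Q$ onto the space of zero-sum vectors.*

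*Proof* We use induction on $N$, the case $N=1$ being trivial. For $N\ge2$ and $u\ne0$, let

$$\mathcal K(u)=\{y\in\mathbb R^N:uy^\top+yu^\top\in\mathcal Q\}.$$

Taking traces shows that $\mathcal K(u)\subseteq u^\perp$. The space $\mathcal K(u)$ is the kernel of a matrix that depends linearly on $u$, so its dimension is minimal on a dense open cone. Choose a unit vector $u$ in this cone such that $u^\top Wu\ne0$ for some $W\in\mathcal Q$.

Let $\bar{\mathcal Q}$ be the space of restrictions to $u^\perp$ of the quadratic forms in $\mathcal Q$. We claim that $\dim\bar{\mathcal Q}\ge N-1$. If $\mathcal K(u)=\{0\}$, restriction is injective on $\mathcal Q$, and the claim holds.

Otherwise, constancy of the rank provides a smooth selection $y(v)\in\mathcal K(v)$ near $u$ with $y=y(u)\ne0$. Differentiate $vy(v)^\top+y(v)v^\top\in\mathcal Q$ at $v=u$ in a direction $h\perp u$. The result is an element of $\mathcal Q$ whose restriction to $u^\perp$ is $hy^\top+yh^\top$. These matrices form a space of dimension $N-1$, which proves the claim.

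The traceless elements of $\bar{\mathcal Q}$ thus form a space of dimension at least $N-2$. They are the restrictions of the matrices $W\in\mathcal Q$ with $u^\top Wu=0$. Apply the induction hypothesis to this space to obtain $u_2,\dots,u_N$, and set $u_1=u$. The image of $\mathcal Q$ contains every zero-sum vector with first entry zero. By the choice of $u$, it also contains a vector with nonzero first entry. It is therefore the whole space of zero-sum vectors. □
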